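# How many distributions can be aligned by minimal Wasserstein distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lescornel and Loubes, $J$ samples of size $n$ are parametric deformations of one law on the line. They are aligned by minimizing a sum of squared Wasserstein distances, one sample being held fixed. We let $J$ grow with $n$ and allow any connected weighted graph of comparisons. We consider smooth families with a group structure, under an integrability and a non-degeneracy condition on the sampling error. The estimator is then consistent if and only if the random walk on the graph reaches the fixed sample in a time negligible compared with the inverse of the mean squared sampling error.

For location/scale deformations of a positive continuous density on a compact interval, this means $J=o(\sqrt n)$ for the original criterion and $J=o(n)$ for the Wasserstein variation. At these thresholds, when the parameter constraints do not bind, we identify the limiting error by a variational problem. In the same example, the central limit theorem for the unconstrained scale estimator loses its centering earlier, at $J\asymp n^{1/4}$ and $J\asymp\sqrt n$ respectively.

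**AMS Classification:** 62F12, 62E20, 60J10.
**Keywords:** Distribution registration, Wasserstein distance, incidental parameters, hitting times.

## 1 Introduction

Measurements produced by different devices often have to be brought to a common scale before they are compared. In microarray normalization, for instance, each array gives a distorted version of the same distribution, and a study may involve hundreds of arrays.

Lescornel and Loubes [11] estimate parametric distortions by minimizing the sum of the squared Wasserstein distances between *consecutive* samples; see also [1]. Del Barrio, Gordaliza, Lescornel and Loubes [7] use instead the Wasserstein variation, which compares all pairs. When the deformations form a group, both works restore identifiability by fixing one sample as a reference. Both prove consistency and asymptotic normality for a fixed number $J$ of samples. A growing number of samples is considered in [3, 5, 14], but there the deformations are random and the template is recovered as a barycenter, with no reference sample.

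We ask how many samples a single reference can hold in place. The difficulty is that two perfectly aligned empirical measures remain at a positive distance, and a common deformation changes this distance. Contracting both, for example, reduces it. The estimator can therefore lower the criterion by drifting away from the reference, and it pays very little for this if the drift is spread over many comparisons.

Effects of this kind have precedents. The general phenomenon is that of incidental parameters [13]. A tendency to shrink is known in the joint alignment of images [10, 6]. Template estimation in shape spaces is known to be biased at a fixed noise level [9, 12, 8]. Here the noise vanishes and the model is exactly specified, and the outcome depends on which pairs are compared. To our knowledge, the estimators of [11, 7] have not been studied in this regime.

Our main result, Theorem 3.1, gives a necessary and sufficient condition for consistency on every connected weighted graph. It applies to smooth group families for which the expected cost of the noise is not stationary at the identity. This covers location/scale deformations of the three templates simulated in [11]: uniform, Gaussian and binomial. It also covers every smooth one-parameter group other than the translations, for a suitable template.

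We then describe the error at the threshold, assuming that the parameter constraints are inactive. For the criterion of [11] it follows a path of least action in the Wasserstein space. For that of [7] it is a proximal step. For location/scale deformations we also give an exact formula for the unconstrained estimator and determine when its central limit theorem is centered.

Section 2 sets up the model. Consistency is treated in Section 3 and the limiting errors in Section 4. Section 5 contains examples and Section 6 some numerical values. All remaining proofs are in the Appendix.

## 2 Statistical model and comparison graphs

Let $\mu$ be a fixed law on $\mathbb R$ with a finite second moment. Write $F$ for its distribution function, $Q$ for its quantile function and $I$ for the convex hull of its support. Let $\Lambda\subset\mathbb R^d$ be compact, and let $(\varphi_\lambda)_{\lambda\in\Lambda}$ be increasing bijections between two fixed intervals, the first containing $I$. The observations are
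$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
where the $\varepsilon_{ij}$ are i.i.d. with law $\mu$. The number $J\ge2$ and the deterministic parameters $\theta_j^\star\in\Lambda$ may depend on $n$. All limits are taken as $n\to\infty$.

The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$. Recall that $W_2$ is the $L^2$ distance between quantile functions. We write $Q_j$ for the empirical quantile function of $(\varepsilon_{ij})_{i\le n}$ and put $\delta_j=\|Q_j-Q\|$.

A *comparison graph* is given by symmetric weights $w_{jk}\ge0$, with $w_{jj}=0$ and $\sum_{j,k}w_{jk}=1$, whose support is connected. The weights are deterministic and may depend on $n$. If $\mu_j^n(\theta)$ is the empirical law of $(\varphi_{\theta_j}^{-1}(X_{ij}))_{i\le n}$, the criterion is
$$M_n(\theta)=\frac12\sum_{j,k}w_{jk}\,W_2^2\big(\mu_j^n(\theta),\mu_k^n(\theta)\big).$$
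The estimator $\widehat\theta$ is any measurable minimizer on $\{\theta\in\Lambda^J:\theta_1=\theta_1^\star\}$. Up to a constant factor,

- the *chain*, $w_{j,j\pm1}=1/(2(J-1))$, gives the criterion of [11];
- the *complete graph*, $w_{jk}=1/(J(J-1))$, gives the squared Wasserstein variation of [7].

Put $p_j=\sum_kw_{jk}$. Let $(Y_t)_{t\ge0}$ be the Markov chain with transitions $P_{jk}=w_{jk}/p_j$, which is reversible with respect to $p$, and let
$$\tau=\min\{t\ge0:Y_t=1\}.$$
We write $\mathbf P_j$ and $\mathbf E_j$ for the walk started at $j$, and $\mathbf P_p$ for the stationary walk. The estimator is called *consistent* if
$$\sum_jp_j|\widehat\theta_j-\theta_j^\star|\to0\quad\text{in probability}.$$
On the chain and on the complete graph, this is equivalent to convergence of the plain average of the errors.

## 3 Consistent estimation of the deformation parameters

### 3.1 Assumptions

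The first assumption says that the deformation left after registration belongs to a family which does not depend on the sample. This is the situation of a Lie group written in coordinates.

**A1.** There are increasing maps $h_u:I\to\mathbb R$, indexed by an open set $\mathcal U\subset\mathbb R^d$, with $h_0=\mathrm{Id}$, and a continuous map $\ell:\Lambda^2\to\mathcal U$ vanishing exactly on the diagonal, such that
$$\varphi_\lambda^{-1}\circ\varphi_{\lambda'}=h_{\ell(\lambda,\lambda')}\quad\text{on }I.$$
The sets $K_j=\ell(\Lambda,\theta_j^\star)$ satisfy $B(0,r)\subset K_j\subset K$, where $r>0$ and the compact convex set $K\subset\mathcal U$ do not depend on $j$ or $n$.

**A2.** The map $u\mapsto h_u(x)$ is $C^3$. Its derivatives of orders $0$ to $3$ are Lipschitz in $x\in I$, locally uniformly in $u$. The map $m:u\mapsto h_u\circ Q\in L^2(0,1)$ is one-to-one, and so is each differential $Dm(u)$.

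We measure the error on the $j$-th sample by $\widehat u_j=\ell(\widehat\theta_j,\theta_j^\star)$. By compactness of $\Lambda$, consistency is equivalent to $\sum_jp_j|\widehat u_j|\to0$ in probability.

Let $\Pi_u$ be the orthogonal projection onto the orthogonal complement of the range of $Dm(u)$. The part of the noise that a small change of parameter cannot absorb is
$$\nu_j(u)=\Pi_u\,(h_u\circ Q_j-h_u\circ Q).$$

**A3.** There is a positive sequence $\alpha_n\to0$ such that the variables $\delta_1^2/\alpha_n$ are uniformly integrable and, for every $u\in\mathcal U$,
$$V_n(u):=\frac1{2\alpha_n}\,\mathbb E\|\nu_1(u)-\nu_2(u)\|^2\longrightarrow V(u).$$

We call $V$ the *potential*. It is automatically $C^1$ (see A.1). Proposition 5.1 verifies **A3** in the usual cases; typically $\alpha_n=1/n$.

### 3.2 The consistency criterion

**Theorem 3.1.** *Assume **A1** to **A3**, and consider any sequence of comparison graphs.*

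1. *If $\alpha_n\tau\to0$ in $\mathbf P_p$-probability, then $\widehat\theta$ is consistent.*
2. *If $\nabla V(0)\ne0$, this condition is also necessary.*

**Corollary 3.2.** *Assume **A1** to **A3** and $\nabla V(0)\neq0$.*

1. *On the chain, $\widehat\theta$ is consistent if and only if $J^2\alpha_n\to0$.*
2. *On the complete graph, it is consistent if and only if $J\alpha_n\to0$.*
3. *On any graph, consistency requires $p_1/\alpha_n\to\infty$. In particular, it requires $J\alpha_n\to0$ whenever all samples have the same weight $p_j$.*
4. *On the star centered at the reference, $\widehat\theta$ is consistent for every $J$.*

The last point shows that the parameters can always be estimated. The thresholds are created by the comparisons between non-reference samples.

**Remark 3.3.** The group structure matters. Consider the chain, and drop **A1** to **A3**. Suppose that $\varphi_\lambda^{-1}\circ\varphi_{\lambda'}(x)$ is jointly continuous and uniformly Lipschitz in $x$. Suppose also that the pairs $(\theta^\star_{j-1},\theta^\star_j)$ stay in a compact set of pairs that are identifiable without a reference, in the sense of assumption A6 of [11].

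By compactness, an error of size at least $\epsilon$ on $\theta_j$ then makes the population distance between samples $j-1$ and $j$ at least some $c(\epsilon)>0$. By the triangle inequality, the population criterion at $\widehat\theta$ is at most $C\sum_jp_j\delta_j^2$, which tends to $0$ in probability. Hence $\widehat\theta$ is consistent for every $J$.

## 4 Asymptotic analysis of the errors

### 4.1 The chain at the threshold

For $c>0$ and an $H^1$ path $\gamma:[0,1]\to K$ with $\gamma(0)=0$, define
$$\mathcal A_c(\gamma)=\int_0^1\Big(\tfrac12\big\|(m\circ\gamma)'(s)\big\|^2+c\,V(\gamma(s))\Big)ds .$$
The first term is the kinetic energy of the curve of laws $\mu\circ h_{\gamma(s)}^{-1}$ in the Wasserstein space. Let $\Gamma_c$ be the set of minimizers, which is not empty.

**Theorem 4.1.** *Assume **A1** to **A3**, and consider the chain with $J^2\alpha_n\to c\in(0,\infty)$. Suppose that for some $\gamma^\star\in\Gamma_c$ and $r'>0$, every $K_j$ contains the $r'$-neighbourhood of the range of $\gamma^\star$. Then*
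$$\inf_{\gamma\in\Gamma_c}\ \max_{1\le j\le J}\Big|\widehat u_j-\gamma\Big(\frac{j-1}{J-1}\Big)\Big|\to0\quad\text{in probability}.$$

The extra hypothesis says that the constraint $\theta_j\in\Lambda$ does not bind. It always holds for small $c$, because comparison with the zero path gives $\sup|\gamma^\star|=O(\sqrt c)$.

An interior minimizer solves Newton's equation $\nabla_s\gamma'=c\,\mathrm{grad}\,V(\gamma)$ with $\gamma'(1)=0$, for the metric induced by $W_2$. In this sense the sampling noise acts on the estimator as a force.

### 4.2 The Wasserstein variation at the threshold

Let $\Gamma'_c$ be the set of minimizers on $K$ of
$$\mathcal B_c(u)=W_2^2(\mu\circ h_u^{-1},\mu)+c\,V(u).$$

**Theorem 4.2.** *Assume **A1** to **A3**, and consider the complete graph with $J\alpha_n\to c\in(0,\infty)$. Suppose that every $K_j$ contains a fixed ball centered at some $u^\star\in\Gamma_c'$. Then*
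$$\inf_{u\in\Gamma_c'}\ \frac1J\sum_{j=1}^J|\widehat u_j-u|\to0\quad\text{in probability}.$$

Here the other samples remain aligned with each other and leave the reference together. On the chain the error varies with $j$, so that no common correction removes it.

### 4.3 Exact formula and asymptotic distribution for location/scale deformations

Let $\varphi_{(b,\sigma)}(x)=b+\sigma x$, and normalize $\mu$ to have mean $0$ and variance $1$. Then $h_u(x)=ax+\beta$ with $u=(a-1,\beta)$, and the error $\widehat u_j$ has $a=\sigma_j^\star/\widehat\sigma_j$. The projection $\Pi_u=\Pi$ removes the span of $1$ and $Q$. Under **A3**,
$$V(u)=\kappa a^2,\qquad \kappa=\lim\frac1{2\alpha_n}\mathbb E\|\Pi(Q_1-Q_2)\|^2. \tag{1}$$

In this subsection only, we minimize over the whole of $\mathbb R\times(0,\infty)$. Let $\bar X_j$ and $S_j$ be the empirical mean and standard deviation of the $j$-th sample. Let $U_j$ be its standardized empirical quantile function, and put $\rho_{jk}=\langle U_j,U_k\rangle$.

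**Proposition 4.3.** *For every $n$, $J$ and comparison graph, if no sample is constant, the minimizer is unique and*
$$\widehat\sigma_j=\sigma_1^\star\,\frac{S_j}{S_1}\cdot\frac1{A_j},\qquad A_j=\mathbf E_j\prod_{t<\tau}\rho_{Y_tY_{t+1}}\in(0,1].$$

Thus the Wasserstein estimator is the moment estimator multiplied by a factor which is never less than $1$.

**Theorem 4.4.** *Assume **A3** with $\kappa>0$, and $\mu_4=\int x^4d\mu<\infty$. Let $J\to\infty$ with $\log J=o(n)$. Put $t_J=(J-1)^2$ on the chain and $t_J=J-1$ on the complete graph, and suppose that $\sqrt n\,\alpha_nt_J\to\xi\in[0,\infty]$. If $\xi<\infty$, then*
$$\sqrt n\,\log\frac{\widehat\sigma_J}{\sigma_J^\star}\rightharpoonup\mathcal N\Big(\kappa\xi,\ \frac{\mu_4-1}2\Big).$$
*If $\xi=\infty$, the left-hand side tends to $+\infty$ in probability.*

For $\alpha_n=1/n$, the limit is therefore centered exactly when $J=o(n^{1/4})$ on the chain, and $J=o(\sqrt n)$ on the complete graph.

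## 5 Applications

We first compute the potential. Let $\mathbb G$ be a standard Brownian bridge.

**Proposition 5.1.** *Assume **A2**. Then **A3** holds in each of the following cases.*

1. *The interval $I$ is compact, $\mu$ has a continuous positive density $f$ on $I$, and each $h_u$ is $C^1$. Then $\alpha_n=1/n$ and*
$$V(u)=\mathbb E\Big\|\Pi_u\Big(\frac{h_u'\circ Q}{f\circ Q}\,\mathbb G\Big)\Big\|^2 .$$
2. *The law $\mu$ is carried by atoms $x_1<\dots<x_L$, with $L\ge2$. Then $\alpha_n=n^{-1/2}$ and*
$$V(u)=\frac1{\sqrt\pi}\sum_{l<L}\sqrt{F(x_l)(1-F(x_l))}\,\big(h_u(x_{l+1})-h_u(x_l)\big)^2 .$$
3. *The law $\mu$ is standard Gaussian and the family is location/scale. Then (1) holds with $\kappa=1$ and $\alpha_n=\frac12\mathbb E\|Q_1-Q_2\|^2\asymp(\log\log n)/n$.*

Without the projection, the first formula would be the functional $J_2=\int F(1-F)/f$ of Bobkov and Ledoux [4], evaluated at $\mu\circ h_u^{-1}$.

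### 5.1 Example 1: Location/scale model

Let $\Lambda\subset\mathbb R\times(0,\infty)$ be compact, with all the $\theta_j^\star$ in a fixed compact subset of its interior. Then **A1** and **A2** hold. In the three cases above $\kappa>0$; in the first, this is because $\mathbb G$ is not carried by a finite-dimensional space. So $\nabla V(0)\ne0$, and Corollary 3.2 gives the exact ranges of consistency.

| Template | Chain | Complete graph |
|---|---|---|
| positive continuous density on a compact interval | $J=o(n^{1/2})$ | $J=o(n)$ |
| Gaussian | $J=o\big((n/\log\log n)^{1/2}\big)$ | $J=o(n/\log\log n)$ |
| finite support, at least two atoms | $J=o(n^{1/4})$ | $J=o(n^{1/2})$ |

The action is $\int_0^1\big(\frac12(a'^2+\beta'^2)+c\kappa a^2\big)ds$. Without constraints, its unique minimizer is
$$\beta=0,\qquad a(s)=\frac{\cosh(\omega(1-s))}{\cosh\omega},\qquad\omega=\sqrt{2c\kappa}.$$
If $\Lambda$ is large enough, Theorem 4.1 therefore gives
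$$\widehat\sigma_J/\sigma_J^\star\to\cosh\sqrt{2c\kappa}\quad\text{in probability}.$$
On the complete graph $\mathcal B_c=(a-1)^2+\beta^2+c\kappa a^2$, and Theorem 4.2 gives the common inflation factor $1+c\kappa$.

### 5.2 Example 2: One-parameter groups

For translations with $\Lambda=\mathbb R$, the estimator is $\widehat\theta_j=\theta_1^\star+\bar X_j-\bar X_1$ on every graph. It is consistent for every $J$. No other smooth one-parameter group is free of a threshold for all templates.

**Proposition 5.2.** *Let $(h_u)_{u\in\mathbb R}$ be the flow of a complete, smooth, non-constant vector field $\chi$ on an open interval. There is a uniform template for which **A2** and **A3** hold, with $\alpha_n=1/n$ and $V'(0)\ne0$.*

This applies to the scale model, where $\chi(x)=x$. It also applies to the logarithmic model $\varphi_\lambda(x)=\lambda\log x$ of [11], where $\chi(x)=x\log x$.

### 5.3 Example 3: Composition

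Replacing $\varphi_\lambda$ by $\psi\circ\varphi_\lambda$, with $\psi$ an increasing bijection, leaves the maps $\varphi_\lambda^{-1}\circ\varphi_{\lambda'}$ unchanged. The logit model of [11] thus has the same thresholds and limiting errors as the scale model.

## 6 Numerical values

For a uniform template and location/scale deformations,
$$\kappa=12\Big(\frac16-\frac1{12}-\frac1{60}\Big)=\frac45 .$$
The three terms are $\mathbb E\|\mathbb G\|^2$ and the variances of the components of $\mathbb G$ along $1$ and $Q$.

The table evaluates the limiting inflation factors of Example 1 at $n=1000$, the sample size used in [11], with $c=t_J/n$. These are values of the limit formulas, not simulations.

| $J$ | 6 | 10 | 30 | 50 | 100 |
|---|---|---|---|---|---|
| Chain (last sample) | 1.02 | 1.07 | 1.75 | 3.62 | 26.2 |
| Complete graph | 1.004 | 1.007 | 1.02 | 1.04 | 1.08 |

For comparison, the standard deviation of $\log\widehat\sigma_J$ given by Theorem 4.4 is $0.02$.

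## A Appendix section

### A.1 Preliminary estimates

We assume **A1** to **A3**. Fix a compact convex neighbourhood $K^+\subset\mathcal U$ of $K$. Throughout, $n$ is large and $\alpha=\alpha_n$. The constants $C$, and those in $O(\cdot)$, are deterministic and do not depend on $n$, $J$ or the graph.

For a family $y=(y_j)$ in a Hilbert space, set
$$\mathcal E(y)=\frac12\sum_{j,k}w_{jk}\|y_j-y_k\|^2 .$$
Then $\mathcal E^{1/2}$ is a seminorm, and $\mathcal E(y)\le2\sum_jp_j\|y_j\|^2$. We view the criterion as the function $M_n(u)=\mathcal E\big((h_{u_j}\circ Q_j)_j\big)$. It is minimized by $\widehat u$ on $\{0\}\times K_2\times\dots\times K_J$.

**STEP 1: Regularity.**

By **A2** and dominated convergence, $m$ is $C^3$. Being an injective immersion, it satisfies $\|m(u)-m(v)\|\asymp|u-v|$ on $K^+$. Decompose
$$e_j(u):=h_u\circ Q_j-h_u\circ Q=Dm(u)\,z_j(u)+\nu_j(u),\qquad z_j=(Dm^*Dm)^{-1}Dm^*e_j .$$
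The functions $e_j,z_j,\nu_j$ and their first two derivatives are $O(\delta_j)$ on $K^+$. Hence the $V_n$ are bounded in $C^2(K^+)$. By the Arzelà–Ascoli theorem, $V_n\to V$ in $C^1(K^+)$.

For $j\ne k$, put
$$Z_{jk}(u)=\frac{\|\nu_j(u)-\nu_k(u)\|^2}{2\alpha},\qquad D_{jk}=\frac{\delta_j^2+\delta_k^2}{\alpha}.$$
Then $\mathbb EZ_{jk}=V_n$ and $Z_{jk}\le CD_{jk}$. For $u,v,v'\in K^+$,
$$\Big|\frac{\|\nu_j(v)-\nu_k(v')\|^2}{2\alpha}-Z_{jk}(u)\Big|\le CD_{jk}\big(|v-u|+|v'-u|\big). \tag{2}$$

The $D_{jk}$ are uniformly integrable. Splitting on $\{D_{jk}>A\}$ and letting $A\to\infty$, we obtain, for any uniformly bounded random variables $x_j\ge0$,
$$\sum_jp_jx_j\to0\text{ in probability}\quad\Longrightarrow\quad\mathbb E\sum_{j,k}w_{jk}D_{jk}(x_j+x_k)\to0. \tag{3}$$

**STEP 2: Removal of the tangential noise.**

For $v\in(K^+)^J$, write $m(v)=(m(v_j))_j$ and $\nu(v)=(\nu_j(v_j))_j$, and define
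$$R_n(v)=\mathcal E(m(v))+\mathcal E(\nu(v)).$$
Let $\eta=\alpha^{1/4}$. Let $\bar z_j$ and $\bar\nu_j$ be $z_j$ and $\nu_j$ multiplied by $\mathbf 1_{\{\delta_j\le\eta\}}$. Set
$$r_j=\delta_j\big(\eta+\mathbf 1_{\{\delta_j>\eta\}}\big),\qquad\zeta^2=\sum_jp_jr_j^2 .$$
Since $\eta^2/\alpha\to\infty$, uniform integrability gives $\mathbb E\zeta^2=o(\alpha)$.

**Lemma A.1.** *Let $u$ and $v$ be related in one of the following ways:*

*(a) $u\in K^J$ and $v_j=u_j+\bar z_j(u_j)$;*

*(b) $v\in K^J$ and $u_j=v_j+\bar z_1(0)-\bar z_j(v_j)$.*

*Then $\max_j|u_j-v_j|\le C\eta$ and*
$$\big|M_n(u)^{1/2}-R_n(v)^{1/2}\big|\le C\eta\,R_n(v)^{1/2}+C\zeta .$$

*Proof.* The first claim follows from $|\bar z_j|\le C\eta$. In case (a), put $v'_j=v_j$ and $x_j=u_j$. In case (b), put $v_j'=v_j+\bar z_1(0)$ and $x_j=v_j$. In both cases $u_j=v_j'-\bar z_j(x_j)$, and the points $u_j,v_j,v_j',x_j$ lie in $K^+$, within $C\eta$ of each other. We claim that
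$$h_{u_j}\circ Q_j=m(u_j)+e_j(u_j)=m(v_j')+\bar\nu_j(v_j)+O(r_j). \tag{4}$$
If $\delta_j>\eta$, this holds because $u_j=v'_j$ and $e_j=O(\delta_j)$. Otherwise it follows from the three expansions
$$m(u_j)=m(v_j')-Dm(x_j)z_j(x_j)+O(\eta\delta_j),$$
$$e_j(u_j)=e_j(x_j)+O(\eta\delta_j),\qquad\nu_j(x_j)=\nu_j(v_j)+O(\eta\delta_j).$$

Next, $v'_j-v_j$ is $O(\eta)$ and does not depend on $j$. Hence
$$m(v_j')-m(v_k')=m(v_j)-m(v_k)+O(\eta|v_j-v_k|),$$
and so
$$\mathcal E\big(m(v')-m(v)\big)^{1/2}\le C\eta\,\mathcal E(m(v))^{1/2}. \tag{5}$$

Finally, $\bar\nu_j(v_j)$ is orthogonal to the range of $Dm(v_j)$ and has norm $O(\eta)$. Taylor's formula gives
$$\langle m(v_j)-m(v_k),\bar\nu_j(v_j)\rangle=O(\eta|v_j-v_k|^2),$$
and the same bound holds with $\bar\nu_k(v_k)$. Therefore
$$\big|\mathcal E\big(m(v)+\bar\nu(v)\big)-\mathcal E(m(v))-\mathcal E(\bar\nu(v))\big|\le C\eta\,\mathcal E(m(v)). \tag{6}$$
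We also have $\mathcal E(\nu(v)-\bar\nu(v))\le C\zeta^2$. The lemma follows from this bound, (4), (5), (6) and the triangle inequality for $\mathcal E^{1/2}$. ∎

**STEP 3: The estimator almost minimizes $R_n$.**

Let $\widehat v_j=\widehat u_j+\bar z_j(\widehat u_j)$. Then $|\widehat v_j-\widehat u_j|\le C\eta$, and in particular $|\widehat v_1|\le C\eta$.

Call a deterministic sequence $v=v^n$ *admissible* if $v_1=0$, $\mathcal E(v)=O(\alpha)$, and $B(v_j,r')\subset K_j$ for all $j$ and some fixed $r'>0$. For such a sequence, $\mathbb ER_n(v)=O(\alpha)$. The vector $u$ given by (b) satisfies $u_1=0$ and $u_j\in K_j$, so that $M_n(\widehat u)\le M_n(u)$. Applying Lemma A.1 twice,
$$R_n(\widehat v)^{1/2}\le(1+C\eta)R_n(v)^{1/2}+C\zeta .$$
Squaring and using the Cauchy–Schwarz inequality,
$$\mathbb E\big(R_n(\widehat v)-R_n(v)\big)_+=o(\alpha). \tag{7}$$
The choice $v=0$ shows that
$$\mathbb E\,\mathcal E(\widehat v)\le C\,\mathbb ER_n(\widehat v)=O(\alpha). \tag{8}$$

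**STEP 4: Averaging.**

**Lemma A.2.** *Let $q=q^n$ be a deterministic probability on the pairs $j\ne k$, such that the largest atom $q^*$ of its two marginals tends to $0$. Let $H_{jk}$ be a function of $(Q_j,Q_k)$ with $|H_{jk}|\le CD_{jk}$. Then $\sum q_{jk}(H_{jk}-\mathbb EH_{jk})\to0$ in $L^1$. Moreover,*
$$\sup_{u\in K^+}\Big|\sum_{j,k}q_{jk}Z_{jk}(u)-V(u)\Big|\to0\quad\text{in probability}.$$

*Proof.* Truncate $H_{jk}$ at level $A$. The $L^1$ error tends to $0$ as $A\to\infty$, uniformly in $n$. Terms indexed by disjoint pairs are independent, and two pairs drawn independently from $q$ meet with probability at most $4q^*$. So the truncated sum has variance at most $4A^2q^*$, which proves the first claim.

The second claim follows by taking a finite net of $K^+$. Indeed, by (2), the sum is Lipschitz in $u$ with constant $C\sum q_{jk}D_{jk}=O_{\mathbb P}(1)$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

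**STEP 1: A test function.**

We use the classical resolvent identity for the killed walk. Put
$$g_j=1-\mathbf E_j(1+\alpha)^{-\tau}\in[0,1],\qquad\bar g=\sum_jp_jg_j .$$
Then $\bar g\to0$ if and only if $\alpha\tau\to0$ in $\mathbf P_p$-probability.

We have $g_1=0$ and, by the Markov property, $(1+\alpha)g_j-(Pg)_j=\alpha$ for $j\neq1$. Let $\mathcal E(\cdot,\cdot)$ be the bilinear form associated with $\mathcal E$. Multiplying by $p_jf_j$ and summing, we get, for every real $f$ with $f_1=0$,
$$\mathcal E(f,g)+\alpha\sum_jp_jf_jg_j=\alpha\sum_jp_jf_j. \tag{9}$$
In particular,
$$\mathcal E(g)+\alpha\sum_jp_jg_j^2=\alpha\bar g. \tag{10}$$

**STEP 2: Sufficiency.**

Take $f_j=|\widehat v_j-\widehat v_1|$. This function is bounded and satisfies $\mathcal E(f)\le\mathcal E(\widehat v)$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\Big(\sum_jp_jf_j\Big)^2\le\bar g\,\Big(\frac{\mathcal E(\widehat v)}\alpha+C\Big).$$
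With (8), this gives $\mathbb E\sum_jp_j|\widehat u_j|\le C(\sqrt{\bar g}+\eta)$. The first assertion follows.

**STEP 3: Necessity.**

Let $e=\nabla V(0)/|\nabla V(0)|$ and $v_j=-s\,g_j\,e$, with a fixed $s\in(0,r/2)$. By (10), $v$ is admissible and $\mathcal E(m(v))\le Cs^2\alpha\bar g$. Apply (2) with $u=v_j$, and then Taylor's formula for $V_n$:
$$\begin{aligned}\alpha^{-1}\mathbb E\,\mathcal E(\nu(v))&\le\sum_jp_jV_n(v_j)+C\sum_{j,k}w_{jk}|v_j-v_k|\\&\le V_n(0)-s\bar g\,\langle\nabla V_n(0),e\rangle+Cs^2\bar g+O(\sqrt\alpha).\end{aligned}$$
Choose $s$ small enough, independently of $n$. By (7),
$$\alpha^{-1}\mathbb ER_n(\widehat v)\le V(0)-\tfrac12 s\,|\nabla V(0)|\,\bar g+o(1). \tag{11}$$

Now suppose that $\widehat\theta$ is consistent. Then $\sum_jp_j|\widehat v_j|\to0$ in probability. By (2) with $u=0$, and by (3),
$$\alpha^{-1}\mathbb ER_n(\widehat v)\ge V_n(0)-C\,\mathbb E\sum_{j,k}w_{jk}D_{jk}(|\widehat v_j|+|\widehat v_k|)=V(0)-o(1).$$
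Comparison with (11) gives $\bar g\to0$. ∎

**Proof of Corollary 3.2.** On the chain, $\mathbf E_j\tau=(j-1)(2J-j-1)\le(J-1)^2$. Conversely, the walk is a simple random walk on $\mathbb Z$ folded at $J$. For $j\ge(J+1)/2$, Kolmogorov's inequality gives $\mathbf P_j(\tau\le t)\le4t/(J-1)^2$. Hence $\mathbf P_p(\tau>(J-1)^2/8)\ge1/4$.

On the complete graph, starting from $j\ne1$, the time $\tau$ is geometric with mean $J-1$.

On any graph, stationarity gives $\mathbf P_p(\tau\le s/\alpha)\le(1+s/\alpha)p_1$. The left-hand side can tend to $1$ for every $s>0$ only if $p_1/\alpha\to\infty$.

On the star, $\tau\le1$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Put $N=J-1$. For $v\in(K^+)^J$, let $\gamma_v$ be the piecewise linear path with $\gamma_v((j-1)/N)=v_j$. We extend the formula defining $\mathcal A_c$ to all $H^1$ paths in $K^+$. Set
$$\Xi^2=\int_0^1|\gamma_v'|^2=2N^2\mathcal E(v),$$
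so that $|\gamma_v(s)-\gamma_v(s')|\le\Xi\,|s-s'|^{1/2}$. We claim that, for any random $v$ with $\Xi=O_{\mathbb P}(1)$,
$$N^2R_n(v)=\mathcal A_c(\gamma_v)+o_{\mathbb P}(1). \tag{12}$$

For the kinetic term, note that on the cell between $v_{j-1}$ and $v_j$,
$$(m\circ\gamma_v)'=N\big(m(v_j)-m(v_{j-1})\big)+O(N|v_j-v_{j-1}|^2).$$
Therefore
$$N^2\mathcal E(m(v))=\frac12\int_0^1\|(m\circ\gamma_v)'\|^2+O(\Xi^3N^{-1/2}).$$

For the potential term, fix an integer $B$. Divide the edges into $B$ consecutive blocks whose sizes differ by at most one, and choose a vertex $j_b$ in each block. Apply (2) with $u=v_{j_b}$ in block $b$, and then Lemma A.2 to the normalized weights of each block. This gives
$$\alpha^{-1}\mathcal E(\nu(v))=\frac1B\sum_{b=1}^BV(v_{j_b})+O\Big(\Xi B^{-1/2}\sum_{j,k}w_{jk}D_{jk}\Big)+o_{\mathbb P}(1).$$
The first term on the right is $\int_0^1V(\gamma_v)+O(\Xi B^{-1/2})+o(1)$. Let $n\to\infty$ and then $B\to\infty$. Since $N^2\alpha\to c$, we obtain (12).

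By (8), the claim applies to $\widehat v$. It also applies to $v_j^\star=\gamma^\star((j-1)/N)$, which is admissible and satisfies $\gamma_{v^\star}\to\gamma^\star$ in $H^1$. Then (7) gives
$$\mathcal A_c(\gamma_{\widehat v})\le\mathcal A_c(\gamma^\star)+o_{\mathbb P}(1).$$
The path $\gamma_{\widehat v}$ starts within $C\eta$ of $0$ and stays within $C\eta$ of $K$.

Paths of bounded action form a relatively compact set for the uniform norm, and $\mathcal A_c$ is lower semicontinuous for that norm. Consequently, for each $\epsilon>0$ there is $\epsilon'>0$ with the following property. Any path in $K^+$ that starts within $\epsilon'$ of $0$, stays within $\epsilon'$ of $K$ and has action at most $\mathcal A_c(\gamma^\star)+\epsilon'$ is within $\epsilon$ of $\Gamma_c$. Since $\max_j|\widehat u_j-\widehat v_j|\le C\eta$, the theorem follows. ∎

**Proof of Theorem 4.2.** Let $\widetilde v=J^{-1}\sum_j\widehat v_j$, which is within $C\eta$ of $K$. By (8),
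$$\frac1J\sum_j|\widehat v_j-\widetilde v|^2\le\mathcal E(\widehat v)=O_{\mathbb P}(1/J). \tag{13}$$
Keeping only the edges at the reference,
$$J\,\mathcal E(m(\widehat v))\ge\frac1{J-1}\sum_{k\ge2}\|m(\widehat v_k)-m(\widehat v_1)\|^2=\|m(\widetilde v)-m(0)\|^2+o_{\mathbb P}(1).$$
By (2), (3) and Lemma A.2, $\alpha^{-1}\mathcal E(\nu(\widehat v))=V(\widetilde v)+o_{\mathbb P}(1)$. Hence $JR_n(\widehat v)\ge\mathcal B_c(\widetilde v)-o_{\mathbb P}(1)$.

The vector $v^\star=(0,u^\star,\dots,u^\star)$ is admissible, and the same computation gives $JR_n(v^\star)=\mathcal B_c(u^\star)+o_{\mathbb P}(1)$. By (7),
$$\mathcal B_c(\widetilde v)\le\min_K\mathcal B_c+o_{\mathbb P}(1).$$
By continuity and compactness, the distance from $\widetilde v$ to $\Gamma'_c$ tends to $0$ in probability. We conclude with (13). ∎

### A.4 Proofs of Proposition 4.3 and Theorem 4.4

**Proof of Proposition 4.3.** Since $U_j$ and $U_k$ are nondecreasing and not constant,
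$$\rho_{jk}=\frac12\iint(U_j(s)-U_j(t))(U_k(s)-U_k(t))\,ds\,dt\in(0,1].$$
The quantile function of $\mu_j^n(\theta)$ is $\beta_j+a_jU_j$, where $\beta_j=(\bar X_j-b_j)/\sigma_j$ and $a_j=S_j/\sigma_j$. Thus
$$M_n=\mathcal E(\beta)+\sum_jp_ja_j^2-\sum_{j,k}w_{jk}\rho_{jk}a_ja_k,$$
with $\beta_1$ and $a_1$ fixed. The first term is minimal only when $\beta$ is constant.

The quadratic form in $a$ is at least $\mathcal E(|a|)$, so it is positive definite on $\{a_1=0\}$. Its unique minimizer for given $a_1$ is therefore characterized by
$$a_j=\sum_kP_{jk}\rho_{jk}a_k,\qquad j\ge2 .$$
By the Markov property, $a_j=a_1A_j$ solves this system, and these numbers are positive. ∎

**Proof of Theorem 4.4.** The probability that some sample is constant is at most $J(\sup_x\mu\{x\})^{n-1}$, which tends to $0$. We set $U_j=0$ for a constant sample. By the central limit theorem and the delta method,
$$\sqrt n\,\log\frac{S_J/\sigma_J^\star}{S_1/\sigma_1^\star}\rightharpoonup\mathcal N\Big(0,\frac{\mu_4-1}2\Big).$$
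It remains to study $-\log A_J$.

Let $G_{jk}$ be the expected number of visits to $k$ before time $\tau$, starting from $j$, and put
$$T_j=\sum_{k,l}G_{jk}P_{kl}(1-\rho_{kl}).$$
On the chain, $G_{Jk}=2(k-1)$ for $k<J$, $G_{JJ}=J-1$, and $G_{jk}\le G_{Jk}$. On the complete graph, $G_{jk}=\frac{J-1}J(1+\mathbf 1_{\{j=k\}})$ for $j,k\ne1$. In both cases $\sum_kG_{Jk}=t_J$ and $\max_jT_j\le2T_J$.

Telescoping the product that defines $A_j$ and using the Markov property,
$$1-A_j=\sum_{k,l}G_{jk}P_{kl}(1-\rho_{kl})A_l .$$
It follows that $A_l\ge1-T_l\ge1-2T_J$ for all $l$, and then that
$$T_J(1-2T_J)\le1-A_J\le T_J. \tag{14}$$
This argument works for any numbers in $[0,1]$ in place of the $\rho_{kl}$. Replacing $\rho_{kl}$ by $1-s(1-\rho_{kl})$, with $0<s\le1$, increases $A_J$ and multiplies $T_J$ by $s$. Choosing $s$ so that $sT_J=\min(T_J,1/4)$, we also get
$$1-A_J\ge\tfrac12\min(T_J,1/4). \tag{15}$$

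The standardization map is smooth near $Q$, with differential $\Pi$ at $Q$. So
$$U_j=Q+\Pi(Q_j-Q)+O\big(\min(\delta_j,\delta_j^2)\big).$$
Hence $H_{kl}=\|U_k-U_l\|^2/(2\alpha)$ is at most $CD_{kl}$, and $\mathbb EH_{kl}\to\kappa$ by **A3**. For non-constant samples, $1-\rho_{kl}=\alpha H_{kl}$.

The probability $q_{kl}=G_{Jk}P_{kl}/t_J$ has marginals bounded by $2/(J-1)$. Lemma A.2 therefore gives
$$T_J=\kappa\,\alpha\,t_J\,(1+o_{\mathbb P}(1)).$$
If $\xi<\infty$, then (14) yields $-\sqrt n\log A_J\to\kappa\xi$ in probability. If $\xi=\infty$, then (15) yields $-\sqrt n\log A_J\to\infty$ in probability. ∎

### A.5 Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Let $F_j^n$ be the empirical distribution function of $(\varepsilon_{ij})_{i\le n}$, and put $\Delta_j=\|F_j^n-F\|_\infty$. The results (T1) to (T4) are recalled in A.6.

*Case 1.* We have $\|Q_j-Q\|_\infty\le\Delta_j/\min f$, so $\mathbb E\delta_j^4=O(n^{-2})$ by (T1). By (T2) and the uniform continuity of $h_u'$,
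$$\sqrt n\,e_j(u)\rightharpoonup\frac{h_u'\circ Q}{f\circ Q}\,\mathbb G_j\quad\text{in }L^2(0,1),$$
with independent bridges $\mathbb G_j$. The fourth moment bound gives convergence of the second moments, hence the formula.

*Case 2.* Both $\delta_j^2$ and $\|e_j(u)\|_{L^1}$ are at most $C\Delta_j$. The first bound and (T1) give $\mathbb E\delta_j^4=O(1/n)$, hence uniform integrability. The range of $Dm(u)$ consists of bounded functions, so the second bound gives $\mathbb E\|e_j(u)-\nu_j(u)\|^2=O(1/n)=o(\alpha_n)$. We may therefore ignore $\Pi_u$.

Outside an event of exponentially small probability, $\Delta_1$ and $\Delta_2$ are less than half the smallest atom of $\mu$. Then
$$\|e_1(u)-e_2(u)\|^2=\sum_{l<L}\big(h_u(x_{l+1})-h_u(x_l)\big)^2\,|F_1^n(x_l)-F_2^n(x_l)| .$$
Finally, $\sqrt n\,\mathbb E|F_1^n(x_l)-F_2^n(x_l)|\to2\sqrt{F(x_l)(1-F(x_l))/\pi}$.

*Case 3.* Since $\alpha_n$ is the variance of $Q_1$ in $L^2(0,1)$, we have $\alpha_n\le\mathbb E\delta_1^2$. The convexity of $W_2^2$ under mixtures and Jensen's inequality give $\mathbb E\delta_1^2\le2\alpha_n$. So $\alpha_n\asymp(\log\log n)/n$ by (T3).

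The variable $\delta_1$ is an $n^{-1/2}$-Lipschitz function of the sample, so $\mathbb E\delta_1^4=O(\alpha_n^2)$ by (T4). The two components removed by $\Pi$ are
$$\langle Q_1-Q,1\rangle=\frac1n\sum_i\varepsilon_{i1},\qquad\langle Q_1-Q,Q\rangle=\frac12\Big(\frac1n\sum_i\varepsilon_{i1}^2-1-\delta_1^2\Big).$$
Their second moments are $O(n^{-1}+\alpha_n^2)=o(\alpha_n)$. Hence $\kappa=1$. ∎

**Proof of Proposition 5.2.** Since $\chi^2$ is not constant, there is $x_0$ with $\chi(x_0)\chi'(x_0)\ne0$. Let $\mu$ be uniform on $[x_0,x_0+l]$, with $l$ so small that $\chi$ does not vanish there. For $x$ in this interval, $\partial_uh_u(x)=\chi(h_u(x))$ never vanishes, so **A2** holds. Proposition 5.1 gives **A3**, with
$$l^{-2}V(u)=\mathbb E\big\|\Pi_{u,l}\big(h_u'(x_0+l\,\cdot)\,\mathbb G\big)\big\|^2,$$
where $\Pi_{u,l}$ removes the direction of $t\mapsto\chi(h_u(x_0+lt))$.

The right-hand side is a $C^1$ function of $(u,l)$ near $(0,0)$. At $l=0$ it equals
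$$h_u'(x_0)^2\,\mathbb E\Big\|\mathbb G-\int_0^1\mathbb G\Big\|^2=\frac{h_u'(x_0)^2}{12}.$$
Its derivative in $u$ at $0$ is $\chi'(x_0)/6\ne0$. So $V'(0)\ne0$ for small $l$. ∎

### A.6 Auxiliary theorems

**(T1)** (Dvoretzky–Kiefer–Wolfowitz; [15, Section 19.1].) For every $F$ and $x>0$, $\mathbb P(\sqrt n\,\Delta_1>x)\le2e^{-2x^2}$.

**(T2)** ([15, Theorems 19.3 and 20.8, Lemma 21.4].) If $\mu$ has a continuous positive density $f$ on a compact interval, then $\sqrt n(Q_1-Q)\rightharpoonup\mathbb G/(f\circ Q)$ in $\ell^\infty(0,1)$.

**(T3)** ([2, Theorem 1].) If $\mu$ is standard Gaussian, then $\mathbb E\delta_1^2\sim(\log\log n)/n$.

**(T4)** (Gaussian concentration.) An $L$-Lipschitz function $\Psi$ of a standard Gaussian vector satisfies $\mathbb P(|\Psi-\mathbb E\Psi|>x)\le2e^{-x^2/(2L^2)}$.
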